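# The Limit of Basis Pursuit for Measurement Matrices Constructed via Analog Polarization

Claude

*Autonomous unpublished manuscript*

*Abstract*—Analog polarization gives deterministic matrices that attain the minimum measurement rate of noiseless compressed sensing (CS). In simulations with basis pursuit (BP), these matrices perform almost as well as Gaussian ones. We ask whether this persists for large dimension $M$, and prove that it does not. At every measurement rate below one, and for every fixed positive fraction of nonzero entries, BP fails with probability $1-e^{-\Omega(M)}$. Neither a rescaling of the columns nor $o(M)$ arbitrary additional measurements prevents the failure. We then show that the critical number of random nonzero entries is $M^{1-\Theta(1/\Lambda(M))}$, where $\Lambda(M)=2^{\log^*M}(\log\log M)^2$ and $\log^*$ is the iterated logarithm. The same function governs the cost of a repair: the smallest rate of additional measurements that lets BP recover a small fraction $\varepsilon$ of nonzero entries is $\varepsilon^{\Theta(\Lambda(1/\varepsilon))}$. The proofs relate the polarization recursion to the approximate degree of Boolean functions.

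## I. Introduction

In noiseless CS, a sparse vector $\mathbf e\in\mathbb R^M$ is to be recovered from linear measurements $\mathbf{Fe}$. When the entries are i.i.d., and each is drawn from a density with probability $p$ and is zero otherwise, the minimum measurement rate is $p$ [2]. The most common decoder is basis pursuit,

$$\min\|\mathbf z\|_1\quad\text{s.t.}\quad\mathbf{Fz}=\mathbf{Fe}.\tag{1}$$

With a Gaussian matrix of any positive rate, (1) recovers a positive fraction of nonzero entries, given by the Donoho–Tanner curve [3].

Li, Mahdavifar and Kang [1] carried Arıkan's polarization [4] over to the real field. They obtained a deterministic matrix of rate $p+o(1)$ for which an exhaustive decoder has vanishing error probability. Their simulations use $\ell_1$ decoding, and there the polar and Gaussian constructions are close. At length 256 and noise sparsity 0.2, the reported code rates are 0.304 and 0.332.

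This suggests a question. What is the asymptotic threshold of BP for the polar matrix, and is it the Gaussian one?

In this paper, we show that the threshold is zero, and we determine how fast it vanishes. Put

$$\Lambda(u)=2^{\log^*u}\,(\log\log u)^2,\tag{2}$$

where $\log^*u$ is the number of applications of $\log$ needed to bring $u$ to a value at most 1. BP succeeds when the fraction of nonzero entries is below $M^{-C/\Lambda(M)}$, and fails when it is above $M^{-c/\Lambda(M)}$. The factor $(\log\log M)^2$ arises because the OR of $k$ bits has approximate degree $\Theta(\sqrt k)$. The factor $2^{\log^*M}$ arises from a tower of nested scales in the polar transform, each of which halves the $\ell_1$ mass that one coordinate can carry.

The argument is organized as follows. Section II defines a class of polar measurement matrices that contains the matrix of [1]. Section III finds, within a constant factor, how many coordinates of a block are needed to carry half of the $\ell_1$ mass of a vector satisfying the local polar constraints. Section IV deduces the zero threshold and the critical sparsity. Section V determines how many additional measurements restore a positive threshold. Section VI concludes, and the longer proofs are in the appendices.

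We now discuss related work. Haghighatshoar and Abbe [5] independently constructed partial Hadamard matrices by polarization of the Rényi information dimension. They also report BP performance very close to that of Gaussian matrices. Yuan et al. [6] proved that polarized partial Hadamard matrices attain the limit of [2] under successive cancellation decoding. To our knowledge, the evidence on BP for all these matrices has been numerical. The Gaussian phase transition was observed for many other deterministic matrices in [7]. Chen et al. [8] recently proved it under an incoherence condition on the row-space projection, which holds for random and for greedily chosen Hadamard rows. Parity-check matrices of good LDPC codes are also known to work well with BP [9]. The polar choice of Hadamard rows thus behaves very differently from these constructions. Failure of BP for another structured class, connected with total positivity, is studied in [10].

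Several of our tools are borrowed. Lemma 2 is the dual polynomial for OR of Špalek [11], with rescaled nodes as in Bun and Thaler [12]. Lemma 3 rests on Reichardt's bound for formula evaluation [13], [14]. The sign counting in Appendix IV is the classical argument of Wendel and Cover, see [15]. The estimates in Appendix I are standard in polar coding [16]–[18].

All logarithms are to base 2. The design parameter $p\in(0,1)$ is fixed, and constants may depend on it. Our results are asymptotic, and the constants are not optimized.

## II. Analog Polar Codes and Polar Measurement Matrices

### A. Definitions and Modeling

Let $M=2^n$, and regard vectors in $\mathbb R^M$ as functions on $\{0,1\}^n$. The Hadamard rows are the characters $\chi_b(x)=(-1)^{b\cdot x}$. The *spectrum* of $f$ is the set of words $b$ with $\langle f,\chi_b\rangle\ne0$. We write $f_S$ for the restriction of $f$ to $S$, and call $\|f_S\|_1$ the *mass* of $f$ on $S$. We write $|x|$ for Hamming weight, $uv$ for concatenation, and $(f\otimes g)(x,y)=f(x)g(y)$.

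For $z\in[0,1]$ and a binary word $b$, define $Z_z(b)$ by starting at $z$ and reading $b$ from left to right, applying

$$z\mapsto2z-z^2\ \text{ for each }0,\qquad z\mapsto z^2\ \text{ for each }1.\tag{3}$$

Along a uniformly random word this process is a martingale. Also $1-Z_z(b)=Z_{1-z}(\bar b)$, where $\bar b$ is the complement of $b$. We abbreviate $Z=Z_p$. By [1, Proposition 3], the mutual information dimension of sub-channel $b$ is $1-Z(b)$.

*Definition 1* (Polar Matrix): The *core* is $\mathcal B=\{b\in\{0,1\}^n:Z(b)>1/2\}$. A matrix $\mathbf F$ is a *polar matrix with excess at most $\eta$* if its row space contains $\chi_b$ for all $b\in\mathcal B$, and

$$\operatorname{rank}\mathbf F\le|\mathcal B|+\eta M.$$

The remaining rows are arbitrary real vectors. By polarization [4], $|\mathcal B|/M\to p$. A sequence of polar matrices therefore has the optimal rate $p+o(1)$ exactly when its excess is $o(1)$.

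*Definition 2* (Signal Model): A signal of *sparsity* $\varepsilon$ has i.i.d. entries. Each is zero with probability $1-\varepsilon$, and is otherwise distributed as a fixed symmetric random variable $\xi$ with $\Pr\{\xi=0\}=0$. We fix $\xi_0>0$ with $\Pr\{|\xi|\ge\xi_0\}\ge1/2$. BP *recovers* $\mathbf e$ if $\mathbf e$ is the unique minimizer of (1).

Gaussian $\xi$ gives the sparse additive noisy channel of [1]. We allow the sparsity $\varepsilon$ to be much smaller than the design value $p$.

### B. The Analog Polar Code

The generator matrix $\mathbf A$ of [1] is formed from the kernel $\begin{pmatrix}\gamma&\gamma\\0&1\end{pmatrix}$, $\gamma\neq0$, with standard choice $\gamma=1$. For a fixed $0<\beta<1/2$, it consists of the columns of the $n$-step transform whose index satisfies $Z(b)\le2^{-M^\beta}/M$. The measurement matrix is the annihilator of $\mathbf A$. Minimizing $\|\mathbf y-\mathbf{Ax}\|_1$ for a codeword corrupted by $\mathbf e$ is the same as solving (1) with this annihilator.

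*Proposition 1*. There is $\kappa=\kappa(\beta)\in(0,1]$ such that the following holds for large $M$. Up to the order of the coordinates, the annihilator of $\mathbf A$ can be written as $\mathbf{FD}$, where $\mathbf F$ is a polar matrix with excess at most $M^{-\kappa}$ and $\mathbf D$ is invertible and diagonal. For $\gamma=1$, the diagonal entries of $\mathbf D$ are $\pm1$.

Proof. In Appendix I.

Since the signal is symmetric, column signs do not affect the performance of BP.

*Remark 1*: The matrix of [5] keeps the rows with $Z(b)\ge2^{-M^\beta}$. These include the core and are among the rows of $\mathbf F$ above, so its excess is also at most $M^{-\kappa}$. In [6], rows are selected by a MAP error probability, which is at least $Z(b)$ [6, Proposition 2.3]. Every selection that keeps the rows with MAP error above $1/2$ is therefore a polar matrix.

## III. Concentration of $\ell_1$ Mass under Polarization

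Let $S$ be the support of $\mathbf e$. Since

$$\|\mathbf e+\mathbf h\|_1\ge\|\mathbf e\|_1+\|\mathbf h\|_1-2\|\mathbf h_S\|_1,\tag{4}$$

BP recovers $\mathbf e$ if every nonzero null vector has less than half of its mass on $S$. We study this condition on *blocks*. For $m\le n$, these are the sets $\{0,1\}^m\times\{y\}$ with $y\in\{0,1\}^{n-m}$.

### A. Concentrated Vectors on Very Good Sub-Channels

*Proposition 2*. There is a constant $C$ with the following property. For every large integer $t$, there are $m\le2t^3$, a function $f$ on $\{0,1\}^m$ with $\|f\|_1=1$, and a set $P\subset\{0,1\}^m$ such that

1. $Z(u)\le2^{-2^t}$ for every $u$ in the spectrum of $f$;
2. $|P|\le C\,t^2\,2^{\log^*t}$;
3. $\|f_P\|_1\ge\frac12+\frac1t$.

Proof. In Appendix II.

This proposition explains the failure of BP. The signal has the signs of $f$ on $P$ in a fraction $(\varepsilon/2)^{|P|}$ of the blocks. In each such block, subtracting a small multiple of $f$ lowers the $\ell_1$ norm. Only $O(2^{-2^t}M)$ rows of the core can detect these changes. Because $|P|$ is much smaller than $2^t$, the available changes outnumber the constraints once $t$ is large, whatever the value of $\varepsilon>0$.

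### B. Spreading Forced by Very Bad Sub-Channels

Define

$$\mathcal W_m=\{u\in\{0,1\}^m:1-Z(u)\le2^{-2^{m/4}}\},\qquad
\mathcal C_m=\{h:\langle h,\chi_u\rangle=0\text{ for all }u\in\mathcal W_m\}.$$

*Proposition 3*. There is $c>0$ such that, for all large $m$, every $h\in\mathcal C_m$ and every set $S\subset\{0,1\}^m$ with

$$|S|\le K_m:=\lfloor c\,(\log m)^2\,2^{\log^*m}\rfloor$$

satisfy $\|h_S\|_1\le(\frac12-2^{-m})\|h\|_1$.

Proof. In Appendix III.

*Remark 2*: The two propositions match. Extend the function $f$ of Proposition 2 by zeros to a cube of dimension $m'=2^t-1$. Each step of (3) at most doubles $Z$, so the extension lies in $\mathcal C_{m'}$. It has more than half of its mass on $O(K_{m'})$ points.

## IV. Limit of Basis Pursuit with Polar Matrices

### A. The Threshold Is Zero

*Theorem 1*. There are $c,\eta_0>0$, depending only on $p$, with the following property. Let $1/M\le\eta\le\eta_0$, let $\mathbf F$ be a polar matrix with excess at most $\eta$, and let

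$$\varepsilon\ge\eta^{\,c/\Lambda(1/\eta)}.\tag{5}$$

(a) For every deterministic invertible diagonal matrix $\mathbf D$, BP with the matrix $\mathbf{FD}$ recovers $\mathbf e$ with probability at most $2\exp(-\sqrt\eta\,M/16)$.

(b) Any minimizer $\hat{\mathbf e}$ of (1) with the matrix $\mathbf F$ satisfies $\mathbb E\|\hat{\mathbf e}-\mathbf e\|_1\ge\xi_0\sqrt\eta\,M$.

Proof. In Appendix IV.

*Corollary 1*. For every sequence of polar matrices of rate $p+o(1)$ and every fixed $\varepsilon>0$, BP recovers $\mathbf e$ with probability $e^{-\Omega(M)}$, and its expected $\ell_1$ error is $\Omega(M)$.

Proof. The right side of (5) tends to zero with $\eta$. Fix $\eta\le\eta_0$ for which (5) holds. The excess is at most $\eta$ for all large $M$, so Theorem 1 applies. ∎

Thus a matrix that takes $0.99M$ measurements, and is information-theoretically sufficient for sparsity $0.99$, eventually fails under BP at sparsity $0.001$. By part (a), no fixed weighting of the $\ell_1$ norm and no choice of the kernel parameter $\gamma$ restores exact recovery.

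*Remark 3*: For the core, the row-space projection has entry $M^{-1}\sum_{b\in\mathcal B}(-1)^{b_1}\to p(1-p)$ between two coordinates that differ only in their first bit. The sufficient condition of [8] is therefore violated, which is consistent with Corollary 1.

### B. The Critical Sparsity

*Theorem 2*. Fix $\kappa\in(0,1]$. There are constants $0<c<C$ such that the following holds for all large $M$ and every polar matrix with excess at most $M^{-\kappa}$.

(a) If $\varepsilon\le M^{-C/\Lambda(M)}$, BP recovers $\mathbf e$ with probability at least $1-1/M$.

(b) If $\varepsilon\ge M^{-c/\Lambda(M)}$, BP recovers $\mathbf e$ with probability at most $2\exp(-\sqrt M/16)$.

In particular, both statements hold for the matrix of [1] with $\gamma=1$ and for the matrix of [5].

Proof. Part (b) is Theorem 1 with $\eta=M^{-\kappa}$, since $\Lambda(M^\kappa)\le\Lambda(M)$.

For part (a), take $m=\lceil\sqrt n\rceil$. Each step of (3) at most doubles $1-Z$. For $u\in\mathcal W_m$ and any $v\in\{0,1\}^{n-m}$ we therefore have

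$$1-Z(uv)\le2^n\,2^{-2^{m/4}}<1/2.$$

Hence every $\chi_{uv}$ with $u\in\mathcal W_m$ is in the row space. Taking linear combinations over $v$ shows that the restriction of any null vector to any block lies in $\mathcal C_m$. By Proposition 3 and (4), BP recovers $\mathbf e$ if no block contains more than $K_m$ nonzero entries.

For large $M$ we have $K_m+1\ge c'\Lambda(M)$ with a constant $c'>0$, and $2^m\le M^{1/\Lambda(M)}$. If $C\ge1+2/c'$, a given block contains more than $K_m$ nonzero entries with probability at most

$$(2^m\varepsilon)^{K_m+1}\le M^{-(C-1)c'}\le M^{-2}.\tag{6}$$

A union bound over the blocks completes the proof. ∎

The event used in part (a) depends only on the support. Recovery on that event holds for all signs and amplitudes simultaneously.

## V. Additional Measurements Needed for a Positive Threshold

Theorem 1 limits what any $\eta M$ additional measurements can achieve. This limit is attained up to the constant in the exponent.

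*Theorem 3*. There are $C,\eta_0>0$, depending only on $p$, with the following property. For every fixed $0<\eta\le\eta_0$, there is a sequence of polar matrices with excess at most $\eta$ for which BP recovers $\mathbf e$ with probability tending to one whenever

$$\varepsilon\le\eta^{\,C/\Lambda(1/\eta)}.$$

Proof. We use the Garnaev–Gluskin theorem [19]: for $1\le j\le M$ there is a $j\times M$ matrix whose null vectors satisfy

$$\|\mathbf h\|_2\le C_1\sqrt{\frac{1+\log(M/j)}{j}}\;\|\mathbf h\|_1,\tag{7}$$

with an absolute constant $C_1$.

Let $m=\lceil\sqrt{\log(1/\eta)}\rceil$. Add to the core such a matrix with $j=\lfloor\eta M/2\rfloor$, together with all $\chi_{uv}$ with $u\in\mathcal W_m$. By Markov's inequality for the martingale $1-Z$, at most $2\cdot2^{-2^{m/4}}M\le\eta M/2$ of these characters lie outside the core. The excess is therefore at most $\eta$, and every null vector restricts to an element of $\mathcal C_m$ on every block.

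Call a block overloaded if it contains more than $K_m$ nonzero entries. The calculation (6), with $1/\eta$ in place of $M$, shows that this has probability at most $\eta^2$. Blocks are independent. With probability tending to one, the union $T$ of the overloaded blocks therefore has $|T|\le2\eta^2M$. For every nonzero null vector, (7) then gives

$$\|\mathbf h_T\|_1\le\sqrt{|T|}\,\|\mathbf h\|_2\le O\big(\sqrt{\eta\log(1/\eta)}\big)\|\mathbf h\|_1<2^{-m}\|\mathbf h\|_1,$$

provided $\eta_0$ is small. By Proposition 3, the part of the support outside $T$ carries mass at most $(\frac12-2^{-m})\|\mathbf h\|_1$. Recovery follows from (4). ∎

By Theorems 1 and 3, the best BP threshold at excess $\eta$ is $\eta^{\Theta(1/\Lambda(1/\eta))}$. Along this relation $\Lambda(1/\eta)=\Theta(\Lambda(1/\varepsilon))$. The smallest excess at which BP can handle sparsity $\varepsilon$ is therefore

$$\varepsilon^{\Theta(\Lambda(1/\varepsilon))}\qquad\text{as }\varepsilon\to0.$$

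This is smaller than every power of $\varepsilon$, but it is positive.

## VI. Concluding Remarks

The polar matrices that attain the minimum measurement rate have BP threshold zero. Their critical sparsity, and the cost of restoring a positive threshold, are both determined by the function $\Lambda$ in (2), up to constant factors in the exponent.

The configurations that defeat BP in our proof are rare and need very long blocks. Our results therefore do not conflict with the simulations in [1] and [5], but they show that those simulations cannot be extrapolated. For a design whose measurement rate stays a fixed small amount $\eta$ above $p$, Theorem 1 bounds the threshold by a quantity that vanishes with $\eta$. It does not show that this threshold is zero. We do not know whether the bound of Theorem 3 can be attained simply by taking further Hadamard rows in decreasing order of $Z$.

# APPENDIX I

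## PROOF OF PROPOSITION 1

*Lemma 1*. Let $v\in\{0,1\}^m$, $0\le j\le m$ and $z\in[0,1]$.

(i) If $|v|\ge j$, then $Z_z(v)\le(2^mz)^{2^j}$.

(ii) If $|v|\le j$, then $1-Z_z(v)\le\exp(-2^{m-j}z^{2^j})$.

(iii) For each $0<\alpha<1/2$ there are $C_\alpha,c_\alpha>0$ such that, for uniform $v$,

$$\Pr\{Z_z(v)>2^{-2^{\alpha m}}\}\le C_\alpha z+e^{-c_\alpha m}.$$

Proof. Both maps in (3) are increasing, $z^2\le2z-z^2$, and

$$Z_z(01)-Z_z(10)=2z^2(1-z)^2\ge0.$$

So the largest value in (i) occurs at $0^{m-j}1^j$, and it is at most $(2^{m-j}z)^{2^j}$. The largest value in (ii) occurs at $1^j0^{m-j}$, and it equals $(1-z^{2^j})^{2^{m-j}}$.

For (iii), choose $\alpha<\alpha'<1/2$ and $\lambda\ge2$ with $1-1/\lambda\ge2^{\alpha-\alpha'}$. By Doob's maximal inequality, the process stays at most $2^{-\lambda}$ except with probability $2^\lambda z$. By Hoeffding's inequality, $|v|\ge\alpha'm$ except with probability $e^{-2(1/2-\alpha')^2m}$. Suppose both events hold. Each 1 doubles $\log(1/Z)$, and each 0 multiplies it by at least $1-1/\lambda$. Its final value is then at least $2^{\alpha'm}2^{(\alpha-\alpha')m}=2^{\alpha m}$. ∎

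We now prove Proposition 1. Put $\delta=2^{-M^\beta}/M$. After reversing the bits of the coordinate labels, the column of the polar transform with index $b$ is

$$x\mapsto\gamma^{n-|x|}\,\mathbf 1[x\le b],$$

where $\le$ is the coordinatewise order. Let $\mathbf F$ have the rows $\chi_u$ with $Z(u)>\delta$, and let $\mathbf D$ have diagonal entries $(-1)^{|x|}\gamma^{|x|-n}$. The $(u,b)$ entry of $\mathbf{FDA}$ is

$$\sum_{x\le b}(-1)^{|x|}\chi_u(x)=\prod_{i:\,b_i=1}\big(1-(-1)^{u_i}\big).$$

This vanishes unless $u\ge b$. But $u\ge b$ would imply $Z(u)\le Z(b)\le\delta$. Hence $\mathbf{FDA}=\mathbf 0$. The ranks of $\mathbf F$ and $\mathbf A$ sum to $M$, so $\mathbf{FD}$ is the annihilator.

The excess of $\mathbf F$ is $\Pr\{\delta<Z(b)\le1/2\}$ for uniform $b$. Choose $\alpha<1/2$ and $\nu>0$ with $\alpha(1-\nu)>\beta$. Let $z$ be the value of the process after $j=\lfloor\nu n\rfloor$ steps. For large $n$, Lemma 1(iii) and Markov's inequality bound the conditional probability by

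$$\min\{C_\alpha z+e^{-c_\alpha(n-j)},\,2(1-z)\}\le(C_\alpha+2)\sqrt{z(1-z)}+e^{-c_\alpha(n-j)}.$$

One step of (3) multiplies $\sqrt{z(1-z)}$, on average, by

$$\tfrac12\Big(\sqrt{z(1+z)}+\sqrt{(1-z)(2-z)}\Big)\le\tfrac{\sqrt3}2,$$

by the Cauchy–Schwarz inequality. The excess is thus at most $(C_\alpha+2)(\sqrt3/2)^j+e^{-c_\alpha(n-j)}$. For a suitable $\kappa$ and large $M$, this is at most $M^{-\kappa}$. ∎

# APPENDIX II

## PROOF OF PROPOSITION 2

*Lemma 2* (after [11], [12]). For integers $t\ge1$ and $J\ge6$, there is a function $\psi_{t,J}$ on $\{0,1\}^{Jt^2}$ with $\|\psi_{t,J}\|_1=1$ whose spectrum contains only words of weight greater than $t$. Its value at $0$ and its total mass on the words of weight one are each at least $\frac12-\frac2J$.

Proof. Let $\mathcal N=\{0,1\}\cup\{Ji^2:1\le i\le t\}$, and put

$$\omega(r)=\prod_{s\in\mathcal N\setminus\{r\}}(s-r)^{-1},\qquad r\in\mathcal N.$$

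Up to a common sign, these are the divided-difference weights on $t+2$ nodes. They therefore annihilate all polynomials of degree at most $t$.

We have $\omega(0)=J^{-t}(t!)^{-2}$ and $-\omega(1)\ge\omega(0)$. For $1\le j\le t$, the identity $\prod_{1\le i\le t,\,i\ne j}|i^2-j^2|=(t-j)!\,(t+j)!/(2j^2)$ gives

$$\frac{|\omega(Jj^2)|}{\omega(0)}=\frac{2}{Jj^2-1}\cdot\frac{(t!)^2}{(t-j)!\,(t+j)!}\le\frac2{(J-1)j^2}.$$

These ratios sum to at most $\pi^2/(3(J-1))\le4/J$. Since $\sum_r\omega(r)=0$, it follows that $|\omega(1)|\le(1+4/J)\omega(0)$. Hence $\sum_r|\omega(r)|\le(2+8/J)\omega(0)$.

Spread each $\omega(r)$ equally over the words of weight $r$, and normalize. The mass bounds follow from $1/(2+8/J)\ge\frac12-\frac2J$. The average of $\chi_u$ over the words of weight $r$ is a polynomial in $r$ of degree at most $|u|$. This gives the claim on the spectrum. ∎

Call $f$ *$t$-good* if $\|f\|_1=1$ and $Z(u)\le2^{-2^t}$ on its spectrum. Put $s(t)=\lceil4\log t\rceil$. By Lemma 1(i), and since $2^{t^3}2^{-t^4}\le1/2$,

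$$g\text{ is }s(t)\text{-good and }6\le J\le t\quad\Longrightarrow\quad g\otimes\psi_{t,J}\text{ is }t\text{-good}.\tag{8}$$

*Step 1: a good function with a large value at one point.* Choose a constant $m_0$ with $p^{2^{m_0}}\le2^{-2^{32}}$. For $t\le32$, let $g_t=2^{-m_0}\chi_{1\cdots1}$ on $\{0,1\}^{m_0}$. For $t>32$, let

$$g_t=g_{s(t)}\otimes\psi_{t,t}.$$

By (8), each $g_t$ is $t$-good. Let $t_1=t,\ t_2=s(t_1),\dots,t_k$ be the iterates exceeding 32. Since $s(t)\le2t/3$ for $t>32$, the function $g_t$ has at most $m_0+2t^3$ variables, and $\sum_i1/t_i\le1/11$. Since $s(t)/8\le\log(t/8)$ for large $t$, we also have $k\le\log^*t+O(1)$. Therefore

$$g_t(0)\ge2^{-m_0}\,2^{-k}\prod_{i=1}^k\Big(1-\frac4{t_i}\Big)\ge c_1\,2^{-\log^*t}\tag{9}$$

for a constant $c_1\in(0,1]$.

*Step 2: passing one half.* Let $t$ be large, and put

$$s=s(t),\qquad s'=s(s),\qquad\mu=c_12^{-\log^*t},\qquad J=\lceil32/\mu\rceil.$$

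Then $g_s(0)\ge\mu$ by (9). For large $t$ we also have $J\le t$ and $4/s\le\mu/2$.

Recall that $g_s=g_{s'}\otimes\psi_{s,s}$. Let $P_0$ be the product of the whole domain of $g_{s'}$ with the set of words of weight at most one in the domain of $\psi_{s,s}$. By Lemma 2, the mass of $g_s$ on $P_0$ is at least $1-4/s\ge1-\mu/2$. Since $s'=O(\log\log t)$,

$$|P_0|\le2^{m_0+2s'^3}(s^3+1)\le t.$$

Now define

$$f=g_s\otimes\psi_{t,J},\qquad P=\big(P_0\times\{0\}\big)\cup\big(\{0\}\times\{y:|y|=1\}\big).$$

By (8), $f$ is $t$-good. It has at most $m_0+2s^3+Jt^2\le2t^3$ variables, and $|P|\le t+Jt^2=O(t^22^{\log^*t})$. The two parts of $P$ are disjoint, so

$$\|f_P\|_1\ge\Big(\frac12-\frac\mu{16}\Big)\Big(1-\frac\mu2+\mu\Big)\ge\frac12+\frac\mu8\ge\frac12+\frac1t.\qquad∎$$

# APPENDIX III

## PROOF OF PROPOSITION 3

We use the following known result. For every fixed $\delta>0$, a Boolean function computed by an AND–OR formula with $s$ occurrences of literals can be approximated within $\delta$, at every point of the cube, by a real polynomial of degree $O(\sqrt s)$. This is Reichardt's $O(\sqrt s)$ quantum query bound [13] combined with the polynomial method [14].

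*Lemma 3*. There is an absolute constant $C_0$ with the following property. Let $1\le k<2^m$, and let $h$ on $\{0,1\}^m$ be orthogonal to all polynomials of degree at most $C_0\sqrt k$. Then every set $Y$ of at most $k$ points satisfies

$$\|h_Y\|_1\le\Big(\frac12-\frac{(2m)^{-k}}{12}\Big)\|h\|_1.$$

Proof. Assume $Y\neq\emptyset$. All polynomials in this proof have degree $O(\sqrt k)$, with absolute constants.

We first show that every $\sigma:Y\to[-1,1]$ has an interpolant bounded by 1 on the cube. Repeatedly querying a coordinate on which the remaining points of $Y$ disagree gives a decision tree with fewer than $k$ internal nodes that identifies each point of $Y$. Write each node as $(x_i\wedge\cdot)\vee(\bar x_i\wedge\cdot)$. Any sign pattern on $Y$ is then the restriction of a formula with at most $2k$ literals. So there is a polynomial bounded by $4/3$ on the cube and within $1/3$ of that pattern on $Y$. By convexity, the same holds for every $\sigma:Y\to[-1,1]$.

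Apply this repeatedly to the rescaled residual on $Y$, and sum. The result is an exact interpolant $g_0$ bounded by $\frac43\sum_{i\ge0}3^{-i}=2$. The map $u\mapsto(3u-u^3)/2$ fixes $\pm1$ and sends $[-2,2]$ into $[-1,1]$. For a sign pattern $\sigma$, the polynomial $(3g_0-g_0^3)/2$ is therefore an interpolant bounded by 1. Convexity again extends this to all $\sigma:Y\to[-1,1]$.

We next obtain a margin off $Y$. Let $\mathcal T$ be the family of subcubes that are disjoint from $Y$ and are defined by at most $k$ literals. It has at most $(2m)^k$ members. It covers $Y^c$, since a point outside $Y$ can be separated from each point of $Y$ by one literal.

For $T\in\mathcal T$, approximate the indicator of $T$ within $1/8$. Then subtract an interpolant, bounded by $1/8$, of the values of this approximation on $Y$. This gives a polynomial $R_T$ that vanishes on $Y$, is bounded by $5/4$, and is at least $3/4$ on $T$. Let $R$ be the average of $(4R_T/5)^2$ over $\mathcal T$. Then $0\le R\le1$, $R=0$ on $Y$, and $R\ge\tau:=(2m)^{-k}/3$ off $Y$.

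Let $g$ be an interpolant of $\operatorname{sign}h$ on $Y$ that is bounded by 1. For $C_0$ large enough, $h$ is orthogonal to $g(1-R)$. Hence $\|h_Y\|_1\le(1-\tau)\|h_{Y^c}\|_1$, which implies $\|h_Y\|_1\le(\frac12-\frac\tau4)\|h\|_1$. ∎

We now prove Proposition 3. Let $\delta_0$ denote the indicator of the zero word. By linear programming duality,

$$\rho_m:=\max\{|h(0)|:h\in\mathcal C_m,\ \|h\|_1\le1\}=\min_{g\in\mathcal C_m^\perp}\|\delta_0-g\|_\infty\le1.\tag{10}$$

Let $m$ be large, and put $\ell=\lfloor\frac14\log m\rfloor$ and $\theta_m=2^{-m^{1/20}}$. Write the points of $\{0,1\}^m$ as $(w,y)$ with $w\in\{0,1\}^\ell$. For $h\in\mathcal C_m$, put

$$a_y=\sum_w|h(w,y)|.$$

*Step 1: constraints along $y$.* By Lemma 1(ii), a word $u\in\{0,1\}^m$ of weight at most $2\ell$ satisfies

$$1-Z(u)\le\exp\big(-2^mm^{-1/2}p^{\sqrt m}\big).$$

It therefore belongs to $\mathcal W_m$, and $h$ is orthogonal to all polynomials of degree at most $2\ell$. The indicator of a value of $w$ has degree $\ell$. Hence, for each $w$, the function $h(w,\cdot)$ is orthogonal to all polynomials of degree at most $\ell$.

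*Step 2: constraints along $w$.* We claim that

$$|h(w,y)|\le\rho_\ell\,a_y+\theta_m\|h\|_1.\tag{11}$$

The space $\mathcal C_m$ is invariant under translations of the cube, so we may take $(w,y)=(0,0)$. Let $g=\sum_{u\in\mathcal W_\ell}c_u\chi_u$ attain the minimum in (10) for $\rho_\ell$. Then $|c_u|\le\|g\|_\infty\le2$, and

$$h(0,0)=\langle h,(\delta_0-g)\otimes\delta_0\rangle+\sum_{u\in\mathcal W_\ell}c_u\,2^{-(m-\ell)}\sum_{v\in\{0,1\}^{m-\ell}}\langle h,\chi_{uv}\rangle.$$

The first term is at most $\rho_\ell a_0$ in absolute value. In the second term, the inner products with $uv\in\mathcal W_m$ vanish, and the others are bounded by $\|h\|_1$. Apply Lemma 1(iii) to the process $1-Z$ with $\alpha=1/3$, noting that $(m-\ell)/3\ge m/4$. The second term is then bounded by

$$2^{\ell+1}\Big(C_{1/3}\,2^{-2^{\ell/4}}+e^{-c_{1/3}(m-\ell)}\Big)\|h\|_1.$$

Since $2^{\ell/4}\ge m^{1/16}/2$, this is at most $\theta_m\|h\|_1$ for large $m$. This proves (11).

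*Step 3: the mass of one point.* By Step 1, each $h(w,\cdot)$ sums to zero. Hence $a_y\le\|h\|_1/2$, and (11) gives $\rho_m\le\rho_\ell/2+\theta_m$. For all $m$ above a fixed constant, we have $\theta_m\le1/m$ and $4\ell\le m$, so

$$\rho_m+\frac1m\le\frac12\Big(\rho_\ell+\frac1\ell\Big).$$

Since $8\ell\ge\log(8m)$ for large $m$, this inequality can be iterated $\log^*m-O(1)$ times. Thus $\rho_m=O(2^{-\log^*m})$. Also $\log^*\ell\ge\log^*m-2$ for large $m$. There is therefore a constant $C_2$ with

$$\rho_\ell\le\bar\rho:=C_2\,2^{-\log^*m}.$$

*Step 4: the mass of a set.* Let $k=\lfloor(\ell/C_0)^2\rfloor$, and suppose $|S|\le k/\bar\rho$. Let $k_y$ be the number of points of $S$ with second component $y$. By (11),

$$\|h_S\|_1\le\sum_y\min\{1,\bar\rho k_y\}\,a_y+|S|\,\theta_m\|h\|_1.$$

The coefficients $\min\{1,\bar\rho k_y\}$ lie in $[0,1]$ and sum to at most $k$. The first sum is therefore at most $\sum_{y\in Y}a_y$, where $Y$ indexes the $k$ largest $a_y$. By Step 1, Lemma 3 applies to each $h(w,\cdot)$ with this set $Y$. Summing over $w$ gives

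$$\|h_S\|_1\le\Big(\frac12-\frac{(2m)^{-k}}{12}+|S|\,\theta_m\Big)\|h\|_1.$$

Here $(2m)^{-k}/12=2^{-O(\log^3m)}$, which exceeds $|S|\theta_m+2^{-m}$ for large $m$. Finally, $k/\bar\rho\ge c(\log m)^22^{\log^*m}$ for a constant $c>0$. ∎

# APPENDIX IV

## PROOF OF THEOREM 1

Apply Proposition 2 with $t=\lceil\log\log(1/\eta)\rceil$, and remove from $P$ any zeros of $f$. Then $Z(u)\le\eta$ on the spectrum of $f$, and $|P|\le C_3\Lambda(1/\eta)$ for a constant $C_3$. Take $c=1/(8C_3)$ in (5), so that $\varepsilon^{|P|}\ge\eta^{1/8}$.

Since $\log(1/\eta)>2^{t-1}$, we may choose $\eta_0$ so that each of $2^m$, $4^{|P|}$ and $t$ is at most $\eta^{-1/8}$. In particular $m\le n$. The number $L=M2^{-m}$ of blocks and the sparsity then satisfy

$$L\ge\eta^{1/8}M,\qquad(\varepsilon/4)^{|P|}\ge\eta^{1/4}.\tag{12}$$

*Counting constraints.* Let $U$ be the span of all $\chi_{uv}$ with $u$ in the spectrum of $f$ and $v\in\{0,1\}^{n-m}$. By Markov's inequality for the martingale $Z$, at most $2\eta M$ of these words $uv$ belong to the core. All other characters of the core are orthogonal to $U$. The row space of $\mathbf F$ is spanned by the core and at most $\eta M$ further vectors. So the restriction of $\mathbf F$ to $U$ has rank

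$$r\le3\eta M.\tag{13}$$

*Local descent directions.* The signs in $\mathbf D$ can be absorbed into $\mathbf e$ without changing its law. We may therefore assume that $\mathbf D^{-1}$ has positive diagonal entries $d(x,y)$. For a block $y$ and a shift $\zeta\in\{0,1\}^m$, with addition modulo 2, consider

$$\sum_{x\in P+\zeta}d(x,y)|f(x+\zeta)|-\sum_{x\notin P+\zeta}d(x,y)|f(x+\zeta)|.\tag{14}$$

The sum of (14) over all $\zeta$ is $(2\|f_P\|_1-1)\sum_xd(x,y)>0$. Choose $\zeta_y$ for which (14) is positive, taking $\zeta_y=0$ when $\mathbf D=\mathbf I$. Let $\mathbf h_y$ equal $d(x,y)f(x+\zeta_y)$ on block $y$ and zero elsewhere. Translation preserves the spectrum, so $\mathbf{Dh}_y\in U$.

Call block $y$ *active with sign* $\sigma_y\in\{\pm1\}$ if

$$\sigma_y\,e(x,y)\operatorname{sign}f(x+\zeta_y)\ge\xi_0\qquad\text{for all }x\in P+\zeta_y.$$

If neither sign qualifies, put $\sigma_y=0$. The variables $\sigma_y$ are i.i.d. and symmetric, and $q:=\Pr\{\sigma_y\ne0\}\ge2(\varepsilon/4)^{|P|}$. By (12) and (13), for small $\eta_0$,

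$$qL\ge2\eta^{3/8}M,\qquad\frac r{qL}\le\min\Big\{\frac18,\frac1{t^2}\Big\}.\tag{15}$$

Let $N$ be the number of active blocks.

*Proof of part (a).* By the Chernoff bound, $N\ge qL/2$ except with probability $e^{-qL/8}$. Condition on a set of active blocks of this size, so that $N\ge4r$. Their signs are independent and uniform.

The vectors $\mathbf{FDh}_y$ span a space of dimension at most $r$. By Gordan's theorem of the alternative, one of the following holds.

Case 1: Some $\boldsymbol\lambda$ in this space satisfies $\sigma_y\langle\boldsymbol\lambda,\mathbf{FDh}_y\rangle>0$ for all active $y$.

Case 2: There are numbers $v_y\ge0$, indexed by the active blocks and not all zero, such that $\mathbf h=\sum_yv_y\sigma_y\mathbf h_y$ satisfies $\mathbf{FDh}=\mathbf 0$.

An arrangement of $N$ hyperplanes in dimension at most $r$ has at most $\sum_{i\le r}\binom Ni$ regions. By Hoeffding's inequality, Case 1 therefore has conditional probability at most

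$$2^{-N}\sum_{i\le N/4}\binom Ni\le e^{-N/8}\le e^{-qL/16}.$$

In Case 2, consider a block with $v_y>0$. There $\mathbf h$ has the signs of $\mathbf e$ on $P+\zeta_y$. For small $\tau>0$, passing from $\mathbf e$ to $\mathbf e-\tau\mathbf h$ lowers the norm on this block by at least $\tau v_y$ times the positive quantity (14). The other blocks are unchanged. So $\mathbf e$ is not a minimizer.

The probability of recovery is thus at most $2e^{-qL/16}$, and part (a) follows from (15).

*Proof of part (b).* Here $\mathbf D=\mathbf I$. Let $V=\{\mathbf v\in\mathbb R^L:\mathbf F(f\otimes\mathbf v)=\mathbf 0\}$, and let $\mathbf Q$ be the orthogonal projection onto $V^\perp$. Its rank is at most $r$. With $\boldsymbol\sigma=(\sigma_y)$, the vector

$$\mathbf e'=\mathbf e-\xi_0\,f\otimes\boldsymbol\sigma+\xi_0\,f\otimes\mathbf Q\boldsymbol\sigma$$

is feasible in (1).

Since $|f|\le1$, subtracting $\xi_0f\otimes\boldsymbol\sigma$ lowers the norm by at least $\xi_0(2\|f_P\|_1-1)\ge2\xi_0/t$ on each active block. The last term has $\ell_1$ norm $\xi_0\|\mathbf Q\boldsymbol\sigma\|_1\le\xi_0\sqrt L\,\|\mathbf Q\boldsymbol\sigma\|_2$. Since $\|\hat{\mathbf e}\|_1\le\|\mathbf e'\|_1$,

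$$\|\hat{\mathbf e}-\mathbf e\|_1\ge\|\mathbf e\|_1-\|\mathbf e'\|_1\ge\xi_0\Big(\frac{2N}t-\sqrt L\,\|\mathbf Q\boldsymbol\sigma\|_2\Big).$$

We have $\mathbb EN=qL$ and $\mathbb E\|\mathbf Q\boldsymbol\sigma\|_2^2=q\operatorname{tr}\mathbf Q\le qr$. Using (15) and $t\le\eta^{-1/8}$,

$$\mathbb E\|\hat{\mathbf e}-\mathbf e\|_1\ge\xi_0\,qL\Big(\frac2t-\sqrt{\frac r{qL}}\Big)\ge\frac{\xi_0\,qL}t\ge\xi_0\sqrt\eta\,M.\qquad∎$$
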